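\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\T}{^{\mathsf T}}

\title{Estimating an exposure effect at complete collinear overlap\\ in Gaussian-kernel additive risk models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In additive spatial risk models, the Fisher information for an exposure coefficient is proportional to one minus the collinear overlap between exposure and the latent basis. It vanishes when the latent field can reproduce the exposure. We determine what remains estimable in one such model. Poisson cases arise in a population of size $N$ on a bounded planar region, with an unknown intercept. One Gaussian kernel of known scale spreads a bounded area source, giving the exposure, and nonnegative point sources at unknown locations in a bounded region, giving the confounder. With $K$ sources and bounded parameters, the minimax error is $\min\{1,N^{-1/2}K^{\sqrt{2K}}\}$ up to a factor $\exp\{O(\sqrt K)\}$, whereas every estimator linear in the counts has worst-case error bounded away from zero. When the sources form a gamma process with total shape $\alpha$ and a positive Lipschitz location density, the overlap is exactly one. Nevertheless the optimal error, and the posterior contraction rate under the joint law of parameters and data, equal $N^{-1/2}\exp[\{1/2+o(1)\}(3\alpha\log N)^{1/2}\log\log N]$. To first order on the logarithmic scale, the variance inflation factor for known random knots must be raised to the power $\sqrt3$ when the knots are unknown and random, and to the power $2$ when they are unknown and least favorable.
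\end{abstract}

\section{Introduction}\label{sec:intro}

Additive Poisson point process models attribute disease cases to a baseline rate, to measured exposures, and to a latent spatial field. In the formulation of \citet{Wolpert1998} and \citet{Best2000}, the latent field is a sum of kernels with nonnegative weights, centered at unobserved sources. An exposure that has dispersed through the same environment can look just like such a field. \citet{Pan2026} measures the resemblance by the collinear overlap $\eta$, and shows that profiling out a kernel basis multiplies the information for the exposure coefficient by $1-\eta$. At $\eta=1$ no unpenalized information is left. That paper goes on to replace point identification by sensitivity bounds, and lists posterior contraction under positivity constraints as an open direction.

Three lines of work bear on the case of complete overlap. The first identifies the effect from variation in exposure that is unconfounded at fine scales \citep{Paciorek2010,Dupont2022,Guan2023}. \citet{Datta2026} characterize consistent estimability for broad classes of Gaussian fields, and \citet{Huang2026} obtains minimax rates when confounding decays with frequency. The second uses structural models for the spatial dependence to establish identifiability \citep{Tang2026}. The third concerns Gaussian mixtures. Mixture densities can be estimated at nearly parametric rates \citep{Ghosal2001}, but general rates for an infinite mixing measure are logarithmic \citep{Nguyen2013}. Moment methods give optimal rates for finite mixing measures \citep{Wu2020,Doss2023}, and \citet{Ma2024} find, up to constant factors, how many components are needed to approximate a univariate mixture.

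These results do not cover an exposure that is itself a kernel mixture, with the same kernel as the confounder. Such an exposure has no fine-scale variation of its own. Its coefficient is the size of the diffuse part of a mixing measure, which is not a weakly continuous functional, so rates for the mixing measure do not even imply consistency. The overlap formula does not settle the matter either, because it treats the knots as known and their weights as unrestricted.

We solve this problem in the plane, for a Gaussian kernel of known scale and an exposure generated by a bounded area source. There are three contributions.

First, we compute the overlap. For $K$ random knots, the variance inflation factor $1/(1-\eta)$ is $K^{\{1+o_p(1)\}\sqrt{2K}}$. Treating the knot locations as parameters raises this factor to the power $\sqrt3$.

Second, we find the minimax error over all configurations of $K$ nonnegative sources of bounded total weight. It corresponds to the power $2$. An explicit nonlinear estimator attains it. Estimators that orthogonalize against a dictionary chosen at the design stage are not uniformly consistent, even for one source.

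Third, we treat the Poisson--gamma model, in which there are infinitely many sources and $\eta=1$. The effect can be estimated with error $N^{-1/2+o(1)}$, but not $N^{-1/2}$. We give matching bounds for the logarithm of the extra factor, including its leading constant, and deduce the posterior contraction rate under the joint law of parameters and data.

The algebra behind the constants is classical. Separating a known continuous component from a few atoms by positivity of a moment matrix goes back to \citet{Pisarenko1973}, and \citet{Lindsay1989} developed moment matrices for mixtures. A planar cubature rule of degree $p$ needs at least about $p^2/8$ nodes \citep{Stroud1960}, and checkerboard rules reach this number for Chebyshev weights \citep{Morrow1978}. Values and gradients at about $p^2/6$ generic points determine a polynomial of degree $p$ \citep{Alexander1995}. What the statistical problem requires, and what we supply, are quantitative versions that hold for an arbitrary area source, for random real knots, and in the presence of sources too weak to be located.

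Section~\ref{sec:setup} describes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. The Supplementary Material at the end contains the proofs.

\section{Problem Setup and Latent Source Model}\label{sec:setup}

Let $D\subset\R^2$ be a bounded region with nonempty interior, and let $w$ be a known population density on $D$ that is bounded above and away from zero. Cases form a Poisson process on $D$ with intensity $Nw(\bs)m(\bs)$, where
\begin{equation}\label{eq:model}
m(\bs)=\beta_0+\beta x(\bs)+f_\mu(\bs),\qquad f_\mu(\bs)=\int k(\bs,\bt)\,\mu(d\bt),\qquad k(\bs,\bt)=e^{-|\bs-\bt|^2/2}.
\end{equation}
The kernel scale is known and serves as the unit of length. The unknown measure $\mu$ is finite, nonnegative and supported on a known closed square $S$. The unknown pair $(\beta_0,\beta)$ lies in a compact rectangle $\mathcal B\subset(0,\infty)\times[0,\infty)$ with nonempty interior. We choose coordinates so that the sides of $S$ are parallel to the axes and $[0,h_0]^2\subset D$ for some $0<h_0\le1$.

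\begin{assumption}\label{ass:x}
The exposure is $x=f_\nu$, where $\nu$ is a finite nonnegative measure on $S$ that dominates a positive multiple of Lebesgue measure on some open set.
\end{assumption}

One may think of $\nu$ as emissions from an urban area, possibly with roads and chimneys added. Under Assumption~\ref{ass:x}, the parameters $(\beta+b,\mu)$ and $(\beta,\mu+b\nu)$ give the same risk surface. Only the discreteness of the latent sources can separate them. Throughout, we write
\[
\Psi(K)=\sqrt{2K}\,\log K .
\]

\section{Collinear Overlap and Optimal Estimation}\label{sec:main}

\subsection{Overlap with Fixed and Free Knots}

Give $L^2(D)$ a weight lying between two fixed positive constants, such as the Fisher weight $w/m$ of a fixed risk surface. For knots $\bt_1,\dots,\bt_K$, let $\mathcal Z_1$ be the span of the constant and the functions $k(\cdot,\bt_i)$. Let $\mathcal Z_3$ also contain the two derivatives of each kernel with respect to its knot. The subscript counts parameters per knot. Define
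\[
1-\eta_\rho(K)=\frac{\operatorname{dist}^2(x,\mathcal Z_\rho)}{\operatorname{dist}^2(x,\text{constants})},\qquad \rho\in\{1,3\}.
\]
Then $\eta_1$ is the continuous-space form of the unpenalized overlap of \citet{Pan2026}, and $\eta_3$ is the overlap when the knots are estimated too.

\begin{proposition}\label{prop:overlap}
Under Assumption~\ref{ass:x}, let the knots be independent draws from a positive Lipschitz density on $S$. As $K\to\infty$,
\[
\log\frac1{1-\eta_\rho(K)}=\{\sqrt\rho+o_p(1)\}\,\Psi(K),\qquad\rho\in\{1,3\}.
\]
\end{proposition}
\noindent See Section~\ref{app:random} for the proof.

To interpret the exponents, note that moments of degree $p$ of the source measure reach the risk surface damped by about $p^{-p}$. There are about $p^2/2$ moments of degree at most $p$. Hence $\rho K$ parameters can imitate the exposure up to degree $p\approx\sqrt{2\rho K}$, and the standard error grows by about $p^p$.

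\subsection{Minimax Estimation with Finitely Many Sources}

Let $\Theta_K$ consist of all $(\beta_0,\beta,\mu)$ such that $(\beta_0,\beta)\in\mathcal B$, $\mu(S)\le1$, and $\mu$ is supported on at most $K$ points. Put
\[
\mathcal R(N,K)=\inf_{\hat\beta}\sup_{\Theta_K}\mathbb E|\hat\beta-\beta|.
\]
Call an estimator linear if it is a constant plus the sum, over cases, of an integrable function of location, where neither the constant nor the function depends on the cases. The baseline and benchmark-augmented estimators of \citet{Pan2026} are linear for every dictionary.

\begin{proposition}\label{prop:linear}
Under Assumption~\ref{ass:x}, there is $c>0$ such that every linear estimator satisfies $\sup_{\Theta_1}\mathbb E|\hat\beta-\beta|\ge c$ for every $N$.
\end{proposition}

A nonlinear fit to weighted cell counts does much better. Let $J=\lceil4\sqrt K\rceil$ and $h=h_0/(J+1)$. For $j\in\{0,\dots,J\}^2$, let $D_j=hj+[0,h)^2$ and define
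\begin{equation}\label{eq:A}
A_j(F)=\frac1{h^2}\int_{D_j}e^{|\bs|^2/2}F(\bs)\,d\bs,\qquad
\hat A_j=\frac1{Nh^2}\sum_{\text{cases }\bs\in D_j}\frac{e^{|\bs|^2/2}}{w(\bs)}.
\end{equation}
Minimize $\max_j|\hat A_j-A_j(m')|$ over surfaces $m'=\beta_0'+\beta'x+f_{\mu'}$, where $(\beta_0',\beta')\in\mathcal B$ and $\mu'\ge0$ has mass at most $K$ and at most $K$ support points in $S$. This parameter set is compact. Let $\hat\beta_K$ be the slope of a measurable minimizer.

\begin{theorem}\label{thm:minimax}
Under Assumption~\ref{ass:x}, there are constants $C$ and $K_0$ such that, for all $N\ge1$ and $K\ge K_0$,
\[
\Big|\log\mathcal R(N,K)-\min\big\{0,\ \Psi(K)-\tfrac12\log N\big\}\Big|\le C\sqrt K .
\]
The estimator $\hat\beta_K$ attains the upper bound.
\end{theorem}
\noindent Both results are proved in Section~\ref{app:minimax}.

Until the error saturates, its square is therefore $N^{-1}$ times the inflation factor for known random knots raised to the power $2+o(1)$. If $K\sim\kappa(\log N/\log\log N)^2$ with $\kappa>0$, then
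\[
\mathcal R(N,K)=N^{-\max\{1/2-\sqrt{8\kappa},\,0\}+o(1)},
\]
so a polynomial rate is possible exactly when $\kappa<1/32$. The lower bound places the sources of two competing models near the black and the white squares of a checkerboard.

\subsection{The Poisson--Gamma Model and Posterior Contraction}

We now let the sources follow a gamma process, as in \citet{Wolpert1998}.

\begin{assumption}\label{ass:gamma}
The latent measure is $\mu=\sum_{i\ge1}\gamma_i\delta_{\bt_i}$. The weights $\gamma_1>\gamma_2>\cdots$ are the points of a Poisson process with intensity $\alpha\gamma^{-1}e^{-\tau\gamma}d\gamma$, for fixed $\alpha,\tau>0$. The locations are independent draws from a positive Lipschitz density $\pi$ on $S$, independent of the weights.
\end{assumption}

The assumption permits $\nu(d\bt)\propto\pi(\bt)d\bt$, in which case the mean of the confounder is proportional to the exposure. The locations are almost surely dense in $S$. Thus $x$ lies in the closed span of the kernels at the true sources, and the overlap equals one. Define
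\[
r_N(\epsilon)=N^{-1/2}\exp\Big\{\frac{1+\epsilon}{2}\,(3\alpha\log N)^{1/2}\log\log N\Big\},\qquad K_N=\frac\alpha2\log N .
\]

\begin{theorem}\label{thm:gamma}
Suppose Assumptions~\ref{ass:x} and~\ref{ass:gamma} hold, and fix $\epsilon\in(0,1)$. All probabilities include the randomness of $\mu$.

(i) With $K=\lceil K_N+K_N^{3/4}\rceil$, we have $\Pr\{|\hat\beta_K-\beta|\le r_N(\epsilon)\}\to1$, uniformly over $(\beta_0,\beta)\in\mathcal B$.

(ii) Let $(\beta_0,\beta)$ be drawn from any fixed Lebesgue density on $\mathcal B$, independently of $\mu$. Then
\[
\sup_{\hat\beta}\Pr\{|\hat\beta-\beta|\le r_N(-\epsilon)\}\to0,
\]
where the supremum is over all estimators, including those that know $\alpha$, $\tau$, $\pi$ and the prior density.
\end{theorem}

\begin{corollary}\label{cor:post}
Under the joint law in Theorem~\ref{thm:gamma}(ii), let $\Pi_N$ be the posterior distribution of the exposure coefficient. For every $\epsilon\in(0,1)$, in probability,
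\[
\Pi_N\{\beta':|\beta'-\beta|\le r_N(\epsilon)\}\to1,\qquad \sup_{b\in\R}\Pi_N\{\beta':|\beta'-b|\le r_N(-\epsilon)\}\to0 .
\]
\end{corollary}
\noindent The proofs are in Section~\ref{app:gamma}.

About $K_N$ sources have weight above the noise level $N^{-1/2}$, and $\log\{Nr_N(0)^2\}\sim\sqrt3\,\Psi(K_N)$. The overlap calculation thus gives the right exponent after two changes: keep only these $K_N$ sources, and free their locations. The estimator in part (i) uses $\alpha$ but neither $\pi$ nor $\tau$. In particular, it needs no knowledge of how strongly the latent sources cluster where emissions are high.

\section{Discussion and Conclusion}\label{sec:disc}

In the model studied here, the overlap formula is too optimistic in one respect and too pessimistic in another. It is optimistic for a finite dictionary, because unknown knots raise the inflation factor to a higher power. It is pessimistic at $\eta=1$, because a confounder made of discrete nonnegative sources still permits nearly parametric estimation. Proposition~\ref{prop:linear} shows that no choice of design-stage dictionary recovers the worst-case rate.

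The results rest on a known Gaussian kernel, bounded source regions, and discrete latent sources. A diffuse latent component proportional to $\nu$ destroys identification, and sensitivity analysis remains necessary if such a component is plausible. The exponents are asymptotic and converge slowly, so they are not practical sample-size formulas. Our estimator solves a nonconvex problem, and we make no claim about its computational cost. Corollary~\ref{cor:post} concerns a latent field drawn from the prior. Contraction at a prescribed field and estimation with an unknown kernel scale remain open.

\appendix
\section{Supplementary Material}

\subsection{Polynomials, Moments and Cell Counts}\label{app:prelim}

Let $\cP_p$ be the space of real bivariate polynomials of degree at most $p$, with dimension $d_p=(p+1)(p+2)/2$. Write $\|Q\|$ for the sum of the absolute coefficients of $Q$, and $\|Q\|_2$ for their Euclidean norm. The first norm is submultiplicative, and the two differ by at most $d_p^{1/2}$. Put $\cD_1Q=Q$, $\cD_3Q=(Q,\partial_1Q,\partial_2Q)\T$ and $\sigma(Q)=\int Q\,d\sigma$.

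Positive constants $c,C$ may change between occurrences. They depend on the fixed ingredients of the model and on fixed tolerances, but not on $K$ or $N$. We take $K$ large and write $\Psi=\Psi(K)$. If $p\sim a\sqrt{2K}$ with $a>0$, then
\begin{equation}\label{eq:scale}
p\log p\sim p\log J\sim a\Psi/2,\qquad\text{while}\qquad J\log\log J=o(\Psi).
\end{equation}

\emph{Small values of polynomials.} The Remez inequality of \citet{Brudnyi1973} states that $\sup_U|P|\le(4d|U|/|E|)^n\sup_E|P|$ for a convex body $U\subset\R^d$, a subset $E$ of positive measure, and a real polynomial $P$ of degree at most $n$. Expansion in tensor Chebyshev polynomials gives $\|P\|\le C^n\sup_{[-1,1]^d}|P|$ for $n\ge1$. Apply the Remez inequality to a sublevel set of $|P|$. For a random vector $\bm Z\in\R^d$ with bounded support and bounded density, and $P\ne0$, we obtain
\begin{equation}\label{eq:remez}
\Pr\{|P(\bm Z)|<(c\theta)^n\|P\|\}\le\theta\quad(0<\theta\le1),\qquad
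\mathbb E\log_+\frac{\|P\|}{|P(\bm Z)|}\le Cn .
\end{equation}
The second bound follows by integrating the first. The constants depend only on $d$ and the bounds on the support and density.

\emph{From moments to risk surfaces.} We have $k(\bs,\bt)=e^{-|\bs|^2/2}e^{-|\bt|^2/2}e^{\bs\T\bt}$. The Taylor polynomial $P_{\bs}\in\cP_p$ of $\bt\mapsto e^{\bs\T\bt}$ satisfies
\begin{equation}\label{eq:taylor}
\sup_{\bs\in D,\ \bt\in S}\big|\cD_3\{e^{\bs\T\bt}-P_{\bs}(\bt)\}\big|\le C^pp^{-p},
\end{equation}
where derivatives are in $\bt$. Write $\nu_0(d\bt)=e^{-|\bt|^2/2}\nu(d\bt)$. For risk surfaces bounded away from zero, the Hellinger formula for Poisson processes bounds the total variation distance between the data laws by
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb P_m,\mathbb P_{m'})\le CN^{1/2}\sup_D|m-m'| .
\end{equation}

\emph{From cell counts to moments.} Write $|F|_J=\max_j|A_j(F)|$. Given $m$, the statistic $\hat A_j$ has mean $A_j(m)$ and variance at most $CJ^2\sup_Dm/N$. Hence
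\begin{equation}\label{eq:noise}
\mathbb E\big\{\max_j|\hat A_j-A_j(m)|^2\mid m\big\}\le CK^2\sup_Dm/N .
\end{equation}
Define the change of variables $\bu=\bu(\bt)$ and the weight $\chi$ by
\[
u_l=\frac{e^{ht_l}-1}{h}\quad(l=1,2),\qquad \chi(\bt)=e^{-|\bt|^2/2}\prod_{l=1}^2\int_0^1e^{hyt_l}\,dy .
\]
Then $A_j\{k(\cdot,\bt)\}=\chi(\bt)e^{hj\T\bt}$. Expanding powers of $e^{ht_l}-1$ shows that each $Q\in\cP_p$, $p\le J$, determines a linear combination $T_Q$ of the $A_j$ such that
\begin{equation}\label{eq:TQ}
T_Q\{k(\cdot,\bt)\}=\chi(\bt)Q\{\bu(\bt)\}\quad(\bt\in\R^2),\qquad |T_Q(F)|\le C^JJ^p\|Q\|\,|F|_J .
\end{equation}
For a measure $\sigma$, let $\bar\sigma$ be the image of $\chi\sigma$ under $\bu$. Since $1=\int k(\bs,\bt)\,d\bt/(2\pi)$, we have $T_Q(1)=\omega(Q)$, where $\omega$ is the image of $\chi(\bt)d\bt/(2\pi)$. Therefore $|b_0+bx+f_\mu-f_{\mu'}|_J\le\delta$ implies
\begin{equation}\label{eq:basic}
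|b_0\,\omega(Q)+b\,\bar\nu(Q)+\bar\mu(Q)-\bar\mu'(Q)|\le C^JJ^p\|Q\|\,\delta\qquad(Q\in\cP_p,\ p\le J).
\end{equation}

Let $\tilde\omega$ be the image of $\omega$ under $\bv=\bu/\sqrt J$. For both $\sigma=\bar\nu$ and $\sigma=\tilde\omega$,
\begin{equation}\label{eq:reg}
|\sigma(Q)|\le C^J\|Q\|\quad(\deg Q\le J),\qquad \sigma(q^2)\ge C^{-J}\|q\|^2\quad(\deg q\le J/2).
\end{equation}
By~\eqref{eq:remez}, it suffices to check that $\int(1+|\cdot|)^Jd\sigma\le C^J$ and that $\sigma$ dominates $C^{-J}$ times Lebesgue measure on a fixed square. For $\bar\nu$ this follows from Assumption~\ref{ass:x}, because on $S$ the map $\bu$ tends to the identity in $C^1$ and $c\le\chi\le C$. For $\tilde\omega$, the first property follows from
\[
(1+|\bv|)^J\chi(\bt)\le\exp\{(\sqrt J+3)|\bt|-|\bt|^2/2\}.
\]
For the second, $\bv\in[1,2]^2$ implies $0\le t_l\le2\sqrt J$, $\chi\ge e^{-4J}$ and $dt_l/du_l\ge1/2$.

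\subsection{Random Knots and Proof of Proposition~\ref{prop:overlap}}\label{app:random}

In this section $\bt_1,\dots,\bt_K$ are independent draws from a positive Lipschitz density $\pi$ on $S$, and $\rho\in\{1,3\}$.

\begin{lemma}\label{lem:wronski}
Fix $\theta>0$. For large $p$, every subspace $W\subset\cP_p$ of dimension at least $\theta p^2$ contains $q_1,q_2,q_3$ with $\|q_l\|_2=1$ and $\|\det(\cD_3q_1,\cD_3q_2,\cD_3q_3)\|\ge C^{-p}$.
\end{lemma}

\begin{proof}
Consider $\mathcal L=F_1\partial_1+F_2\partial_2+F_0$, where $F_l\in\cP_{2p}$, $\|F_l\|\le C^p$ and $\max(\|F_1\|,\|F_2\|)\ge C^{-p}$. We claim that some $q\in W$ with $\|q\|_2=1$ has $\|\mathcal Lq\|\ge C^{-p}$, with a larger constant.

By symmetry suppose $\|F_1\|\ge C^{-p}$. Then $|F_1|\ge C^{-p}$ at some point of $[-1,1]^2$. Moving this point to the origin changes all norms by at most $C^p$, so assume $|F_1(\bm0)|\ge C^{-p}$. Let $\mathcal T:t_1\cP_{p-1}\to\cP_{p-1}$ apply $\mathcal L$ and discard terms of degree at least $p$. Order monomials by degree and then by the exponent of $t_1$. Then $\mathcal T(t_1\bt^j)$ equals $(j_1+1)F_1(\bm0)\bt^j$ plus later monomials. Thus $\mathcal T$ is triangular, with $|\det\mathcal T|\ge C^{-p^3}$, and its singular values are at most $C^p$. The space $W\cap t_1\cP_{p-1}$ has dimension at least $\theta p^2/2$. If $\mathcal T$ has norm $a\le1$ on it, then $|\det\mathcal T|\le a^{\theta p^2/2}C^{p^3}$. Hence $a\ge C^{-p}$, proving the claim.

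Choose any $q_1\in W$ with $\|q_1\|_2=1$. The claim for $\mathcal Lq=q_1\partial_1q-q\partial_1q_1$ gives $q_2$ with $\|q_1\partial_1q_2-q_2\partial_1q_1\|\ge C^{-p}$. This polynomial is the coefficient of $\partial_2$ in the operator $q\mapsto\det(\cD_3q_1,\cD_3q_2,\cD_3q)$. A second application gives $q_3$.
\end{proof}

The next proof uses a log-determinant potential of the kind familiar from stochastic regression \citep{Lai1982}.

\begin{lemma}\label{lem:approx}
Fix $\epsilon\in(0,1)$. With probability tending to one, there are $\bm\xi_i\in\R^\rho$ such that $\sum_i|\bm\xi_i|\le e^{\Psi}$ and
\[
\sup_{\bs\in D}\Big|x(\bs)-\sum_{i=1}^K\bm\xi_i\T\cD_\rho k(\bs,\bt_i)\Big|\le\exp\{-(1-\epsilon)\sqrt\rho\,\Psi/2\},
\]
where $\cD_\rho$ acts on the knot.
\end{lemma}

\begin{proof}
Let $p=\lfloor(1-\epsilon/2)\sqrt{2\rho K}\rfloor$, and identify polynomials in $\cP_p$ with their coefficient vectors. Define the $d_p\times\rho$ matrix $\bm V_i$ by $\bm V_i\T q=\cD_\rho q(\bt_i)$, and put $\bm G_n=\sum_{i\le n}\bm V_i\bm V_i\T$. All eigenvalues of $\bm G_n$ are at most $C^p$ for $n\le K$. For $L>0$ let $\Phi_L(n)=\log\det(\bm I+e^L\bm G_n)$. Let $W_{n,L}$ be the span of the eigenvectors of $\bm G_n$ with eigenvalue at most $e^{-L}$, and let $\bm P_{n,L}$ be the projection onto it. Its dimension is nonincreasing in $n$, and
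\begin{align*}
\Phi_L(n+1)-\Phi_L(n)&=\log\det\{\bm I+\bm V_{n+1}\T(e^{-L}\bm I+\bm G_n)^{-1}\bm V_{n+1}\}\\
&\ge\log\det(\bm I+\tfrac12e^L\bm V_{n+1}\T\bm P_{n,L}\bm V_{n+1}).
\end{align*}

Fix a small $\theta>0$. If $W_{n,L}$ contains a unit vector $q$, the increment is at least $L-\log2+2\log|q(\bt_{n+1})|$. If $\rho=3$ and $\dim W_{n,L}\ge\theta p^2$, take $q_1,q_2,q_3$ from Lemma~\ref{lem:wronski}. Since $\sum_lq_lq_l\T\preceq3\bm P_{n,L}$, the increment is then at least
\[
3L-3\log6+2\log|\det(\cD_3q_1,\cD_3q_2,\cD_3q_3)(\bt_{n+1})| .
\]
These polynomials depend only on the first $n$ knots. By~\eqref{eq:remez}, the shortfall from $L$ in the first case, and from $3L$ in the second, has conditional mean at most $Cp$. By Markov's inequality the shortfalls sum to $O_p(p^3)$.

First take $L_1=p(\log p)^{1/3}$ and $n_1=\lceil(1+\theta)d_p/\rho\rceil$. If $\dim W_{n_1,L_1}\ge\theta p^2$, then
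\[
(1+\theta)d_pL_1-O_p(p^3)\le\Phi_{L_1}(n_1)\le d_p(L_1+Cp).
\]
This event has vanishing probability. Next take $L_2=p(\log p)^{2/3}$ and $n_2=n_1+\lceil2\theta p^2\rceil$, with $\theta$ small enough that $n_2\le K$. When $\dim W_{n_1,L_1}<\theta p^2$,
\[
\Phi_{L_2}(n_2)-\Phi_{L_2}(n_1)\le\theta p^2(L_2+Cp)+d_p(L_1+Cp)=\{\theta+o(1)\}p^2L_2 .
\]
If $W_{n_2,L_2}\ne\{0\}$, the left side is at least $2\theta p^2L_2-O_p(p^3)$. Hence $\bm G_K\succeq e^{-L_2}\bm I$ with probability tending to one.

On this event, least squares gives vectors $\bm\xi_i'$ with $\sum_i|\bm\xi_i'|\le C^pe^{L_2/2}=e^{o(\Psi)}$ and $\nu_0(Q)=\sum_i(\bm\xi_i')\T\cD_\rho Q(\bt_i)$ for all $Q\in\cP_p$. Apply this identity to $P_{\bs}$ and use~\eqref{eq:taylor}. It follows that $x(\bs)$ is within $e^{o(\Psi)}p^{-p}$ of $\sum_i(\bm\xi_i')\T\cD_\rho\{e^{|\bt|^2/2}k(\bs,\bt)\}|_{\bt=\bt_i}$. The product rule and~\eqref{eq:scale} complete the proof.
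\end{proof}

Conversely, counting dimensions gives a polynomial whose values, and gradients if $\rho=3$, vanish at the knots. The difficulty is that it may change sign and integrate to almost zero against the exposure. A random projective map rules this out.

\begin{lemma}\label{lem:cert}
Fix $\epsilon\in(0,1/2]$. There is $\theta>0$ such that the following holds with probability tending to one. For every set $B\subset\R^2$ of at most $\theta K$ points, there is a polynomial $Q$ of degree at most $(1+\epsilon)\sqrt{2\rho K}$ with $\|Q\|=1$ and
\[
\cD_\rho Q\{\bu(\bt_i)\}=0\ \ (i\le K),\qquad Q|_B=0,\qquad\omega(Q)=0,\qquad|\bar\nu(Q)|\ge(\log J)^{-4J}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a coupling.} Fix a small $\zeta>0$. Extend $\pi$ to a positive continuous function on the plane. Choose a compact neighborhood of $S$ on which its integral is at most $1+\zeta$, and let $\pi'$ be its normalized restriction to that neighborhood. Draw $\bm y_1,\bm y_2,\dots$ independently from $\pi'$. Put $K'=\lceil(1+4\zeta)K\rceil$, and let $p$ be the least even integer with $d_p>\rho K'$. Choose $P\in\cP_p$, as a measurable function of these points, with $\|P\|=1$ and $\cD_\rho P(\bm y_l)=0$ for $l\le K'$. Put $r=\lfloor\zeta\sqrt K\rfloor$. For small enough $\zeta$,
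\[
p+6r\le(1+\epsilon)\sqrt{2\rho K}\le J .
\]

Let $P^*(y_0,\bm y)=y_0^pP(\bm y/y_0)$ be the homogenization of $P$. For $g=(g_0,g_1,\bz,\bm L)\in\R\times\R\times\R^2\times\R^{2\times2}$, define
\[
P_g(\bu)=P^*(g_0+g_1u_1/\sqrt J,\ \bz+\bm L\bu),\qquad
\phi_g(\bu)=\frac{\bz+\bm L\bu}{g_0+g_1u_1/\sqrt J}.
\]
Draw $g$ uniformly from a small fixed cube centered at $(1,0,\bm0,\bm I)$, independently of the $\bm y_l$. If the cube is small enough and $K$ is large, $\phi_g\circ\bu$ is so close to the identity in $C^1(S)$ that it is injective and carries $\pi$ to a density bounded by $(1+2\zeta)\pi'$. Given $g$, apply rejection sampling to the $\bm y_l$ with this target density, and pull the accepted points back to $S$. The resulting points are independent with density $\pi$, so we may take them to be the $\bt_i$. With probability tending to one, $K$ acceptances occur among the first $K'$ proposals. Then $\cD_\rho P_g\{\bu(\bt_i)\}=0$ for all $i\le K$. Note that $g$ is independent of $P$.

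\emph{Step 2: two moment matrices.} Put $\Lambda=\|P(\sqrt J\,\cdot)\|$ and $\tilde P=P(\sqrt J\,\cdot)/\Lambda$. Then
\[
P_g(\sqrt J\bv)=\Lambda\,\tilde P^*(g_0+g_1v_1,\ \bz/\sqrt J+\bm L\bv).
\]
For $g\in[-2,2]^8$ we thus have $\|P_g\|\le C^J$ and $\|P_g(\sqrt J\,\cdot)\|\le C^J\Lambda$. Let $\bm M_1(g)$ and $\bm M_2(g)$ be the symmetric matrices, in the monomial basis of $\cP_r$, of the quadratic forms
\[
R\mapsto\bar\nu(P_gR^2),\qquad R\mapsto\Lambda^{-1}\int P_g(\sqrt J\bv)\,v_1^{4r}R(\bv)^2\,\tilde\omega(d\bv).
\]
By~\eqref{eq:reg}, their operator norms are at most $C^J$ on $[-2,2]^8$. Their entries are polynomials in $g$ of degree at most $p$.

At $g=(1,0,\bz,\bm0)$ the first form is $P(\bz)\bar\nu(R^2)$. At $g_0=0$, $g_1=1$, $\bz=\bm0$ and $\bm L\bv=v_1\bm a$, the second is $\tilde P(\bm a)\,\tilde\omega\{(v_1^{p/2+2r}R)^2\}$. In the respective cases choose $\bz,\bm a\in[-1,1]^2$ so that $|P(\bz)|\ge C^{-J}$ and $|\tilde P(\bm a)|\ge C^{-J}$. By~\eqref{eq:reg}, each form is then definite, with eigenvalues of modulus at least $C^{-J}$. Hence each $\det\bm M_l(g)$ is a polynomial in $g$ of degree at most $pd_r$ and coefficient norm at least $C^{-Jd_r}$. Apply~\eqref{eq:remez} given $P$, with failure probability $1/\log J$. With probability tending to one, the random $g$ satisfies
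\begin{equation}\label{eq:det}
|\det\bm M_l(g)|\ge(C\log J)^{-Jd_r}\qquad(l=1,2).
\end{equation}

Suppose that the compression of $\bm M_l(g)$ to a subspace of codimension at most $d_r/4$ has norm $a\le1$. The matrix differs from this compression by a matrix of rank at most $d_r/2$, so $|\det\bm M_l(g)|\le a^{d_r/2}C^{Jd_r}$. By~\eqref{eq:det}, $a\ge1/E$, where $E=(\log J)^{3J}$. This conclusion holds for all such subspaces simultaneously.

\emph{Step 3: removing $B$ and the intercept.} Take $\theta=\zeta^2/8$, so that $|B|\le d_r/4$. Step 2 supplies $R_1,R_2\in\cP_r$ of unit Euclidean norm, vanishing on $B$ and on $B/\sqrt J$ respectively, at which the two forms have modulus at least $1/E$. Put
\[
Q_1=P_gR_1^2,\qquad Q_2(\bu)=P_g(\bu)\,u_1^{4r}R_2(\bu/\sqrt J)^2 .
\]
Both satisfy the vanishing conditions at the knots and on $B$. Both have degree at most $p+6r$ and norm at most $C^J$. Moreover,
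\[
|\bar\nu(Q_1)|\ge1/E,\qquad|\omega(Q_1)|\le C^J\Lambda J^r,\qquad|\omega(Q_2)|\ge\Lambda J^{2r}/E .
\]
Thus $\kappa=\omega(Q_1)/\omega(Q_2)$ has modulus at most $C^JEJ^{-r}$. Since $r\ge cJ$, the quantity $J^r$ dominates every fixed power of $C^JE$. Hence $Q_1-\kappa Q_2$ is annihilated by $\omega$, has norm at most $C^J$, and has $\bar\nu$-integral of modulus at least $1/(2E)$. Normalizing it gives $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
The function $x$ is analytic, positive, and tends to zero at infinity, so it is not constant on $D$. Lemma~\ref{lem:approx} bounds $\operatorname{dist}(x,\mathcal Z_\rho)$ from above. For the lower bound, take $Q$ from Lemma~\ref{lem:cert} with $B$ empty. By~\eqref{eq:TQ} and its derivative in $\bt$, the functional $T_Q$ annihilates $\mathcal Z_\rho$, while $T_Q(x)=\bar\nu(Q)$. Since $|F|_J\le CJ\|F\|_{L^2(D)}$,
\[
\operatorname{dist}(x,\mathcal Z_\rho)\ge C^{-J}(\log J)^{-4J}J^{-(1+\epsilon)\sqrt{2\rho K}}.
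\]
Use~\eqref{eq:scale} and let $\epsilon$ decrease to zero.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:linear} and Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix $b>0$ and $(\beta_0,\beta)\in\mathcal B$ with $b\nu(S)\le1$ and $(\beta_0,\beta+b)\in\mathcal B$. Average the risk surface at $(\beta_0,\beta,b\nu(S)\delta_{\bt})$ over $\bt\sim\nu/\nu(S)$. The result is the surface at $(\beta_0,\beta+b,0)$. The mean of a linear estimator is affine in the surface, so its maximal absolute bias over these parameters is at least $b/2$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\mu,\mu'\ge0$ each have at most $K$ support points in $S$. If $|b_0+bx+f_\mu-f_{\mu'}|_J\le\delta$, then $|b|+|b_0|\le\delta\exp(\Psi+C\sqrt K)$.
\end{lemma}

\begin{proof}
Let $n=\lceil\sqrt{2K}\rceil$, so that $d_n>K$ and $J^{2n}=\exp\{\Psi+O(\sqrt K)\}$. After changing signs and exchanging the measures, we may assume $b\ge0$. Choose $q\in\cP_n$ with $\|q\|=1$ that vanishes on the support of $\bar\mu'$, and put $\tilde q=q(\sqrt J\,\cdot)$. If $n+r\le J/2$, then~\eqref{eq:reg} gives
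\[
\omega(q^2)\le C^J\|\tilde q\|^2,\qquad\omega(q^2u_1^{2r})\ge J^rC^{-J}\|\tilde q\|^2 .
\]
Take $r=\lceil C_1J/\log J\rceil$ with $C_1$ a large constant. Then $\kappa=\omega(q^2)/\omega(q^2u_1^{2r})$ satisfies $\kappa\le1$, and $\kappa u_1^{2r}\le1/2$ on $\bu(S)$. The polynomial $Q=q^2(1-\kappa u_1^{2r})$ has
\[
\|Q\|\le2,\qquad\omega(Q)=\bar\mu'(Q)=0,\qquad\bar\mu(Q)\ge0,\qquad\bar\nu(Q)\ge C^{-J}.
\]
Since $J^{2r}\le C^J$, inequality~\eqref{eq:basic} yields $|b|\le C^JJ^{2n}\delta$.

To bound $b_0$, arrange instead that $b_0\ge0$, choose $q$ in the same way, and use $Q=q^2$. Because $\omega(q^2)\ge C^{-J}\|\tilde q\|^2\ge C^{-J}$, we obtain $b_0\le C^J(J^{2n}\delta+|b|)$.
\end{proof}

\begin{lemma}\label{lem:checker}
There are nonnegative measures $\sigma_+,\sigma_-$ on $S$, each with at most $K$ support points and mass at most $e^{C\sqrt K}$, such that $\sup_D|x-f_{\sigma_+}+f_{\sigma_-}|\le\exp(-\Psi+C\sqrt K)$.
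\end{lemma}

\begin{proof}
Let $n=\lfloor\sqrt{2K}\rfloor-1$. Place an equally spaced grid $\bt_{ij}$, $0\le i,j\le n$, on the square concentric with $S$ and of half its side. Give the nodes the weights $a_{ij}=(-1)^{i+j}\binom ni\binom nj$. At most $K$ weights have each sign. Let $\mathcal M$ map a list of weights and nodes to its moments of degree at most $2n-1$, and let $\bz_0$ be the present list. This list takes an $n$th difference in each coordinate. Every monomial of degree at most $2n-1$ has an exponent below $n$, so $\mathcal M(\bz_0)=0$.

We claim that
\begin{equation}\label{eq:grid}
\|Q\|\le C^n\max_{i,j}|\cD_3Q(\bt_{ij})|\qquad(Q\in\cP_{2n-1}).
\end{equation}
The Lagrange and Hermite fundamental polynomials for $n+1$ equally spaced nodes in a fixed interval have norm at most $C^n$. This follows from their product formulas and $n^n/\{i!(n-i)!\}\le(2e)^n$. Hermite interpolation therefore bounds the restriction of $Q$ to each horizontal and vertical grid line by the right side of~\eqref{eq:grid}. Let $I_1,I_2$ denote Lagrange interpolation in the two coordinates. The operator $(1-I_1)(1-I_2)$ kills every monomial having an exponent at most $n$. Thus $Q=I_1Q+I_2Q-I_1I_2Q$, which involves only these restrictions and proves~\eqref{eq:grid}.

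The transpose of the derivative $\mathcal M'(\bz_0)$ sends $Q$ to the list $\{Q(\bt_{ij}),a_{ij}\nabla Q(\bt_{ij})\}$. Since $|a_{ij}|\ge1$, inequality~\eqref{eq:grid} gives a right inverse $\bm R$ of $\mathcal M'(\bz_0)$ with norm at most $H=C^n$. On a ball of fixed small radius $c\le1/2$ about $\bz_0$, the nodes stay in $S$ and the weights keep their signs. Increasing $C$, we may assume that the second derivative of $\mathcal M$ has norm at most $H$ there. For $|\bm y|\le cH^{-3}/4$, the map
\[
\bm e\mapsto\bm e+\bm y-\mathcal M(\bz_0+\bm R\bm e)
\]
has Lipschitz constant at most $1/2$ on the ball $|\bm e|\le2|\bm y|$ and maps that ball into itself. Its fixed point solves $\mathcal M(\bz_0+\bm R\bm e)=\bm y$.

Take $\bm y$ to be $C^{-n}$ times the moment vector of $\nu_0$, with $C$ large enough, and rescale the resulting weights. We obtain a signed measure of total variation at most $C^n$ that agrees with $\nu_0$ on $\cP_{2n-1}$ and has at most $K$ atoms of each sign. Multiply it by $e^{|\bt|^2/2}$, and let $\sigma_\pm$ be its positive and negative parts. Inequality~\eqref{eq:taylor} with $p=2n-1$ gives the stated error.
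\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The fitted surface $\hat m$ satisfies $|m-\hat m|_J\le2\max_j|\hat A_j-A_j(m)|$. Lemma~\ref{lem:stable} and~\eqref{eq:noise} give $\mathbb E|\hat\beta_K-\beta|\le N^{-1/2}\exp(\Psi+C\sqrt K)$. The error is also at most the diameter of $\mathcal B$.

For the lower bound, fix $(\beta_0,\beta)$ in the interior of $\mathcal B$. Compare the parameters $(\beta_0,\beta+b,b\sigma_-)$ and $(\beta_0,\beta,b\sigma_+)$, where
\[
b=e^{-C_1\sqrt K}\min(1,N^{-1/2}e^{\Psi}).
\]
For large $C_1$, both lie in $\Theta_K$. By Lemma~\ref{lem:checker} and~\eqref{eq:tv}, their data laws are within $1/2$ in total variation. The two-point bound gives $\mathcal R(N,K)\ge b/4$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:gamma} and Corollary~\ref{cor:post}}\label{app:gamma}

For $0<y\le1$, the number of weights above $y$ is Poisson with mean $\alpha\log(1/y)+O(1)$. The expected sum of the weights below $y$ is at most $\alpha y$.

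\begin{proof}[Proof of Theorem~\ref{thm:gamma}(i)]
All assertions below hold with probability tending to one, uniformly over $\mathcal B$.

\emph{Step 1: a preliminary bound.} Put $\delta=K^2N^{-1/2}$ and $\mu_K=\sum_{i\le K}\gamma_i\delta_{\bt_i}$. At most $K$ weights exceed $N^{-1/2}$, so $\sum_{i>K}\gamma_i=O_p(N^{-1/2})$. Also $\mu(S)=O_p(1)$, so $(\beta_0,\beta,\mu_K)$ is feasible in the fit. Let $\mu'$ be the fitted measure, and let $(b_0,b)$ be the true coefficients minus the fitted ones. By~\eqref{eq:noise},
\[
|b_0+bx+f_{\mu_K}-f_{\mu'}|_J\le\delta .
\]
Write $X\lesssim Y$ for $X\le J^{CJ}Y$. Lemma~\ref{lem:stable} gives $|b|+|b_0|\lesssim\delta$. Then~\eqref{eq:basic} and~\eqref{eq:reg} give
\begin{equation}\label{eq:rough}
|\bar\mu_K(Q)-\bar\mu'(Q)|\lesssim\delta\|Q\|\qquad(Q\in\cP_J).
\end{equation}
Call source $i$ strong if $\gamma_i\ge\delta\exp(K^{3/4})$. All but $O(K^{3/4})$ of the first $K$ sources are strong. Note that $\exp(K^{3/4})$ dominates $J^{CJ}$ for every fixed $C$.

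\emph{Step 2: locating the strong sources.} Let $\bu_i=\bu(\bt_i)$ and $n=\lceil\sqrt{2K}\rceil$. For each $i\le K$, use only the other $K-1$ points to choose a polynomial in $\cP_n$ of norm one that vanishes at them. By~\eqref{eq:remez}, its modulus at $\bu_i$ is at least $(cK^{-2})^n$, except with probability $K^{-2}$. A union bound gives polynomials $L_i\in\cP_n$ with $L_i(\bu_l)=1_{\{i=l\}}$ and $\|L_i\|\lesssim1$.

Let $\Delta(\bu)=\min_{i\le K}|\bu-\bu_i|$, and consider
\[
G(\bu)=\Big\{1-\sum_iL_i(\bu)\Big\}^2+\sum_iL_i(\bu)^2|\bu-\bu_i|^2 .
\]
This polynomial has degree at most $J$ and vanishes at each $\bu_i$. At every point, either $|1-\sum_iL_i|\ge1/2$ or some $|L_i|\ge1/(2K)$. Hence $G\ge c\Delta^2/K^2$ on $\bu(S)$. Because $\bar\mu'$ is nonnegative,~\eqref{eq:rough} gives $\bar\mu'(\Delta^2)\lesssim\delta$.

Partition the rectangle $\bu(S)$ into Voronoi cells $U_i$ of the $\bu_i$. By the mean value theorem, $|L_i|\lesssim\Delta$ off $U_i$, and $|L_i^2-1|\lesssim\Delta$ on $U_i$. Apply~\eqref{eq:rough} to $L_i^2$ and to each coordinate of $L_i^2\cdot(\bu-\bu_i)$. Together with $\bar\mu'(\Delta^2)\lesssim\delta$, this gives
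\[
\Big|\int_{U_i}L_i^2\,d\bar\mu'-\chi(\bt_i)\gamma_i\Big|\lesssim\delta,\qquad
\Big|\int_{U_i}(\bu-\bu_i)\,d\bar\mu'\Big|\lesssim\delta .
\]
For a strong source, the first bound implies $\gamma_i\lesssim\bar\mu'(U_i)$, so its cell contains a fitted atom. Call a fitted atom matched if it is the only one in the cell of a strong source. If a matched atom has weight $\gamma'$ and position $\bu'\in U_i$, the second bound gives
\begin{equation}\label{eq:second}
\gamma'|\bu'-\bu_i|^2\lesssim\delta^2/\gamma'\lesssim\delta^2/\gamma_i\le\delta\exp(-K^{3/4}).
\end{equation}
If there are $K_s$ strong sources, at least $2K_s-K$ fitted atoms are matched. The set $B$ of unmatched atoms of $\bar\mu'$ thus has size at most $2(K-K_s)=O(K^{3/4})$.

\emph{Step 3: the sharp bound.} Apply Lemma~\ref{lem:cert} with $\rho=3$, tolerance $\epsilon/2$, and this set $B$. The lemma holds for all $B$ simultaneously, so the dependence of $B$ on the data is harmless. The resulting $Q$ satisfies $\omega(Q)=\bar\mu_K(Q)=0$. Its value and gradient vanish at each $\bu_i$, and its second derivatives are at most $C^J$ on $\bu(S)$. By~\eqref{eq:second} and $Q|_B=0$, we have $|\bar\mu'(Q)|\le\delta$. Now~\eqref{eq:basic} gives
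\[
|b|\le C^J(\log J)^{4J}J^{(1+\epsilon/2)\sqrt{6K}}\delta
=N^{-1/2}\exp\big[\{1+\epsilon/2+o(1)\}\sqrt3\,\Psi/2\big].
\]
Since $\Psi\sim(\alpha\log N)^{1/2}\log\log N$, this is at most $r_N(\epsilon)$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}(ii)]
Put $a=\exp(-K_N^{3/4})$, $y=N^{-1/2}a^{-3}$ and $r=r_N(-\epsilon)$. In this proof, let $K$ be the number of atoms with weight in $[y,1]$, so that $K/K_N\to1$ in probability. Condition on $K$ and on all other atoms, and list these $K$ atoms in random order. The vectors $\bz_i=(\log\gamma_i,\bt_i)$ are then independent, and their locations have density $\pi$. Their common log density on $[\log y,0]\times S$ is Lipschitz, with a constant independent of $N$.

Partition this box into congruent cells with side lengths in $[a,2a]$, and condition also on the cell of each $\bz_i$. The conditional law of $(\bz_i)_{i\le K}$ is within $O(Ka)$, in total variation, of the uniform law on the product of their cells. With probability tending to one, this product contains a configuration whose locations satisfy the conclusion of Lemma~\ref{lem:approx} with $\rho=3$ and tolerance $\epsilon/2$, because the true configuration does. Fix one such configuration $(\log\gamma_i^0,\bt_i^0)_{i\le K}$ and its vectors $\bm\xi_i$, as functions of the cells alone.

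Fix an integer $M$. For $0\le b\le3Mr$, consider the translation
\[
\beta\mapsto\beta+b,\qquad\bz_i\mapsto\bz_i-b\,\bm\xi_i/\gamma_i^0\quad(i\le K).
\]
Because $\Psi=o(K_N^{3/4})$, each $\bz_i$ moves by at most $be^{\Psi}/y\le a^2$. The translation therefore changes the conditional law of $(\bz_i)$ by $O(Ka)=o(1)$ in total variation. It changes the law of $(\beta_0,\beta)$ by $o(1)$, since $b\to0$ and translation is continuous in $L^1$.

An atom contributes $\gamma k(\bs,\bt)$ to the risk. The gradient of this contribution in $\bz=(\log\gamma,\bt)$ is $\gamma\cD_3k(\bs,\bt)$, and its second derivatives are $O(\gamma_i^0)$ within distance $a$ of the $i$th cell. Uniformly on $D$, the translation thus changes $m$ by at most
\[
b\sup_D\Big|x-\sum_i\bm\xi_i\T\cD_3k(\cdot,\bt_i^0)\Big|+Cab\sum_i|\bm\xi_i|
\le b\,e^{-(1-\epsilon/2)\sqrt3\Psi/2}+Cab\,e^{\Psi}=o(N^{-1/2}).
\]
By~\eqref{eq:tv}, it changes the law of the data $Y$ by $o(1)$.

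Averaging over the conditioning variables, we conclude that $(Y,\beta)$ and $(Y,\beta+b)$ have joint laws within $o(1)$ in total variation. For any estimator, the $M$ disjoint events $\{|\hat\beta-\beta-3lr|\le r\}$, $l=0,\dots,M-1$, therefore have probabilities that agree up to $o(1)$, uniformly in the estimator. Hence $\Pr(|\hat\beta-\beta|\le r)\le1/M+o(1)$. Since $M$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:post}]
If $\beta'$ is a posterior draw, then $(Y,\beta')$ and $(Y,\beta)$ have the same law. By Theorem~\ref{thm:gamma}(i), both $\beta'$ and $\beta$ lie within $r_N(\epsilon/2)$ of $\hat\beta_K$ with probability tending to one. Since $2r_N(\epsilon/2)\le r_N(\epsilon)$ for large $N$, Markov's inequality gives the first assertion. For the second, apply Theorem~\ref{thm:gamma}(ii) to a measurable center whose interval of radius $r_N(-\epsilon)$ has posterior mass within $1/N$ of the supremum.
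\end{proof}

\end{document}
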